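\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathscr{G}}

\title{A Sharp Threshold for the Existence of the Yaglom Limit\\ of the Poisson Shiryaev Martingale on a Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Shiryaev martingale for a change of Poisson intensity from $1$ to $r\neq1$, killed when it falls to or below an attainable level $A>0$. Its law conditional on survival converges if and only if $A\le A^*$, where $A^*$ is the largest zero of an explicit function. For $A>A^*$, from every starting point, the conditional law approaches a nonconstant periodic cycle, whose Fourier series we compute. As $r\to1$, the quantity $(r-1)^2A^*$ tends to the critical level $1.265857\ldots$ found by Polunchenko, Mart\'{i}nez and San Mart\'{i}n for the Shiryaev diffusion.
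\end{abstract}

\section{Introduction and problem formulation}

The object of this note is the Shiryaev martingale driven by a Poisson process, that is, the solution of
\begin{equation}\label{sde}
dX_t=dt+(r-1)X_{t-}\,(dN_t-dt),\qquad X_0=x>0,
\end{equation}
where $(N_t)_{t\ge0}$ is a Poisson process of unit rate and $r>0$, $r\ne1$. It is the Shiryaev--Roberts statistic for detecting a switch of intensity from $1$ to $r$, observed when no switch occurs; see~\cite{Shiryaev,Burnaev}. The process $X_t-x-t$ is a martingale, and
\begin{equation}\label{explicit}
X_t=r^{N_t}e^{-(r-1)t}\left(x+\int_0^t r^{-N_u}e^{(r-1)u}\,du\right).
\end{equation}
Given $N_t=n\ge1$, the right-hand side has a nonzero derivative in each jump time. So the law of $X_t$ is absolutely continuous, apart from one atom of mass $e^{-t}$.

The classical Shiryaev martingale solves $dX_t=dt+X_t\,dB_t$ with $B$ a Brownian motion. Collet, Mart\'{i}nez and San Mart\'{i}n~\cite[Section~7.8.2]{CMS} considered it with killing at a lower level $A>0$. Polunchenko, Mart\'{i}nez and San Mart\'{i}n~\cite{PMS} then found its quasi-stationary distribution for every $A$. They also found a critical level $A^*_{\mathrm B}\approx1.265857$, the root of the equation $M_{1,0}(2/A)=0$ for the Whittaker function $M$. The killing rate increases with $A$ up to this level and equals $1/8$ beyond it. For the diffusion, the distribution exists on both sides of the critical level and only its formula changes. We ask what the critical level does to the process~\eqref{sde}.

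To be precise, put $A_0=1/(r-1)$ if $r>1$ and $A_0=0$ if $r<1$. Fix $x>A>A_0$ and let
\[
S_A=\inf\{t\ge0\colon X_t\le A\}.
\]
(For $A\le A_0$ the process is never killed.) As in~\cite{PMS}, the quasi-stationary distribution is understood as the Yaglom limit
\begin{equation}\label{yaglom}
Q_A(y)=\lim_{t\to+\infty}\Pr_x(X_t\le y\mid S_A>t),\qquad y\ge A.
\end{equation}
There is again a level $A^*$ at which the killing rate saturates, but now it decides whether~\eqref{yaglom} exists. For $A_0<A\le A^*$ the limit exists and is independent of $x$ (Theorem~\ref{thm:low}). For $A>A^*$ it exists for no $x$, and the conditional law approaches a cycle that repeats every $\log r/(r-1)$ units of time (Theorem~\ref{thm:high}).

Yaglom limits on a half-line are known for wide classes of L\'{e}vy processes~\cite{KP}. Samanta and Watson~\cite{SW} recently obtained them for refracted L\'{e}vy processes, assuming among other things that the jump measures have absolutely continuous parts and that the killing rate is below its ceiling. On the negative side, Kesten~\cite{Kesten} constructed an aperiodic chain without a Yaglom limit, and Foley and McDonald~\cite{FM} constructed one whose limit depends on the starting state. Periodic behavior is familiar when it is built into the dynamics. Without the first $dt$ in~\eqref{sde}, $\log X_t$ would be a multiple of a Poisson process plus a drift (cf.~\cite{BKM}) and would live on a moving lattice. The same degeneracy causes the oscillations of cell populations with exponential growth and equal mitosis~\cite{BDG,GM}. Our process has no such lattice. The closest mechanism is van Doorn's asymptotic period of a transient aperiodic chain~\cite{vD}, which is related to ratio limits for discrete-time birth--death chains~\cite{vDS}. To our knowledge, neither the loss of the limit for a Shiryaev--Roberts process nor its exact threshold has been found before.

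Section~\ref{sec:prelim} computes the resolvent of the killed process, and Section~\ref{sec:main} inverts it. The most delicate step is to show that no starting point cancels all the oscillating terms.

\section{Preliminaries}\label{sec:prelim}

We treat $r>1$ and $r<1$ together. Put
\[
c=|r-1|,\quad \rho=\max\{r,1/r\},\quad L=\log\rho,\quad T=\frac Lc,\quad \omega=\frac{2\pi}{T},\quad \Lambda=1-\frac{1+\log T}{T}.
\]
Let $(\eps,\kappa)=(1,0)$ if $r>1$ and $(\eps,\kappa)=(-1,1)$ if $r<1$, and let $\mu=1+\kappa c$. The operator
\[
\G f(x)=-(cx-\eps)f'(x)+\rho^\kappa f(\rho x)-\mu f(x),\qquad x>A_0,
\]
is the generator of $X$ if $r>1$, and is the formal adjoint of the generator if $r<1$. Our master equation is
\begin{equation}\label{master}
\G f=sf.
\end{equation}
If $r<1$ and $f(x)=O(x^{-1-\delta})$ at infinity for some $\delta>0$, then~\eqref{master} integrates to
\begin{equation}\label{flux}
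(1+cx)f(x)=\int_x^{\rho x}f(z)\,dz+s\int_x^\infty f(z)\,dz.
\end{equation}
Define
\[
\tau(x)=\int_A^x\frac{dz}{cz-\eps},\qquad \Delta(x)=\tau(\rho x)-\tau(x),\qquad\text{so that}\quad
\Delta'(x)=\frac{-\eps(\rho-1)}{(c\rho x-\eps)(cx-\eps)}\ne0.
\]
The substitution $f=e^{-(\mu+s)\tau}E$ turns~\eqref{master} into
\begin{equation}\label{reduced}
E'(x)=b_s(x)E(\rho x),\qquad b_s(x)=\frac{\rho^\kappa e^{-(\mu+s)\Delta(x)}}{cx-\eps}.
\end{equation}

The behavior of solutions at infinity is governed by $\psi(\gamma)=\rho^\gamma-1-c\gamma$. This convex function vanishes at $0$ and $\eps$. Between these points it attains its minimum $-\Lambda<0$ at $\gamma_0$, where $\rho^{\gamma_0}=1/T$. The number $\Lambda$ is the Chernoff information rate of the two intensities, and it replaces the $1/8$ of~\cite{PMS}.

To invert $\psi$ we use the tree function $\mathcal T(\zeta)=\sum_{n\ge1}n^{n-1}\zeta^n/n!$, $|\zeta|\le1/e$. It satisfies $\mathcal Te^{-\mathcal T}=\zeta$ and extends holomorphically to $\mathbb C\setminus[1/e,\infty)$. Near $1/e$ it is a convergent power series $1-\sqrt{2(1-e\zeta)}+\cdots$ in $\sqrt{1-e\zeta}$; see~\cite{Lambert}. For $\Re s\ge-\Lambda$ put
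\[
\gamma(s)=\frac1L\,\mathcal T\bigl(e^{-1-T(s+\Lambda)}\bigr)-\frac{1+s}{c}.
\]
Then $T\rho^{\gamma(s)}=\mathcal T(e^{-1-T(s+\Lambda)})$. It follows that $\psi(\gamma(s))=s$, that $\gamma(s)$ is strictly decreasing for real $s$, that $\gamma(0)=-\kappa$, and that $\Re\gamma(s)\le\gamma(\Re s)\le\gamma_0$. The function $\gamma(s)$ is holomorphic on the closed half-plane except at the points $-\Lambda+ik\omega$, $k\in\mathbb Z$. There it has convergent expansions in powers of $\sqrt z$:
\begin{equation}\label{branch}
\gamma(-\Lambda+ik\omega+z)=\gamma_k-\sqrt{\frac{2z}{cL}}+\cdots,\qquad \gamma_k=\gamma_0-\frac{2\pi ik}{L},\qquad \psi'(\gamma_k)=0.
\end{equation}

Comparing coefficients shows that~\eqref{master} with $s=\psi(\gamma)$ is solved by
\begin{equation}\label{series}
\varphi(x,\gamma)=x^{\gamma-\kappa}\sum_{n=0}^\infty\frac{(\kappa-\gamma)_n}{\prod_{j=1}^n\bigl[j-\rho^\gamma(1-\rho^{-j})/c\bigr]}\,\bigl((r-1)x\bigr)^{-n},
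\end{equation}
where $(\cdot)_n$ is the rising factorial. Series of this kind for processes with one-sided jumps go back to Patie~\cite{Patie}. Since $1-\rho^{-j}\le j(1-\rho^{-1})$, the denominators do not vanish in the half-plane $\Re\gamma<1-\kappa$, which contains every $\gamma(s)$. The series converges for $x>1/c$. If $r<1$, we extend $\varphi$ successively to $x>1/(c\rho^j)$, $j=1,2,\ldots$, by integrating~\eqref{reduced}. In both cases $\varphi$ is jointly analytic for $x>A_0$ and $\Re\gamma<1-\kappa$, and $\varphi\sim x^{\gamma-\kappa}$ as $x\to\infty$, locally uniformly in $\gamma$. We write $\varphi_s=\varphi(\cdot,\gamma(s))$ and $\dot\varphi=\partial\varphi/\partial\gamma$.

The next lemma takes the place of Sturm--Liouville theory.

\begin{lemma}\label{lem:zeros}
\textup{(i)} The function $\varphi(\cdot,\gamma_0)$ has a largest zero $A^*\in(A_0,\infty)$. If $r>1$, then $A^*>r/(r-1)^2$.

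\textup{(ii)} If $A_0<A<A^*$, there is $\lambda=\lambda_A\in(0,\Lambda)$ such that $A$ is the largest zero of $\varphi_{-\lambda}$.

\noindent Put $\lambda=\lambda_A=\Lambda$ for $A\ge A^*$. Then the following hold for all $A>A_0$.

\textup{(iii)} $\varphi_s(A)\ne0$ whenever $\Re s\ge-\lambda$ and $s\ne-\lambda$.

\textup{(iv)} At $\gamma=\gamma(-\lambda)$, the ratio $\dot\varphi/\varphi$ is strictly increasing on $(A,\infty)$, and $\dot\varphi(A,\gamma)<0$ if $A\le A^*$.
\end{lemma}

\begin{proof}
(i) Let $r>1$. Then $r^{\gamma_0}=(r-1)/\log r>\sqrt r$, so $1/2<\gamma_0<1$. At $\gamma=\gamma_0$ all terms of~\eqref{series} with $n\ge1$ are negative. The $j$th factor in the denominator lies in $(0,j)$, and the first equals $1-r^{\gamma_0-1}$. At $x=r/(r-1)^2$ we therefore have
\[
x^{-\gamma_0}\varphi(x,\gamma_0)\le1+\frac{1}{1-r^{\gamma_0-1}}\sum_{n\ge1}\frac{(-\gamma_0)_n}{n!}\Bigl(1-\frac1r\Bigr)^n=1-\frac{1-r^{-\gamma_0}}{1-r^{\gamma_0-1}}<0.
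\]
Since $\varphi(x,\gamma_0)>0$ for large $x$, the claim follows. Let $r<1$, and suppose $f=\varphi_{-\Lambda}$ is positive on $(0,\infty)$. By~\eqref{master}, $f'\ge-2f$, so $f$ is bounded near $0$. The right-hand side of~\eqref{flux} is then negative for small $x$, a contradiction.

(ii) At any zero $z$ of $\varphi_s$, the master equation reads
\begin{equation}\label{atzero}
(cz-\eps)\varphi_s'(z)=\rho^\kappa\varphi_s(\rho z).
\end{equation}
Hence a largest zero is simple. Also $\varphi_0>0$: it equals $1$ if $r>1$, and~\eqref{flux} rules out a largest zero if $r<1$. Let $\lambda>0$ be the least number in $[0,\Lambda]$ for which $\varphi_{-\lambda}$ vanishes somewhere on $[A,\infty)$. By continuity, $\varphi_{-\lambda}\ge0$ there. Its largest zero is simple and so must be $A$. In particular $\lambda\ne\Lambda$.

(iii) On $(A,\infty)$ we have $\varphi_{-\lambda}>0$, and $u=\varphi_s/\varphi_{-\lambda}$ satisfies
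\begin{equation}\label{ratio}
(cx-\eps)u'(x)=\rho^\kappa\frac{\varphi_{-\lambda}(\rho x)}{\varphi_{-\lambda}(x)}\bigl[u(\rho x)-u(x)\bigr]-(s+\lambda)u(x).
\end{equation}
Let $\Re s>-\lambda$. Then $u(\infty)=0$, so $|u|$ attains a positive maximum on each $[y,\infty)$, $y>A$. At a maximizer~\eqref{ratio} gives $(|u|^2)'<0$, so the maximizer is $y$. Thus $|u|$ is nonincreasing. By continuity in $s$, this remains true for $\Re s=-\lambda$. If $A>A^*$, then $u$ is continuous at $A$, and $\varphi_s(A)\ne0$ follows.

Let $A\le A^*$ and suppose $\varphi_s(A)=0$. L'H\^{o}pital's rule and~\eqref{atzero} give $u(A+)=u(\rho A)$. So $|u|^2$ is constant on $(A,\rho A]$, and by analyticity on $(A,\infty)$. Multiplying~\eqref{ratio} by $\bar u$ and taking real parts yields $u(\rho x)=u(x)$. Then~\eqref{ratio} shows that $u$ is a multiple of $e^{-(s+\lambda)\tau}$, whence $e^{-(s+\lambda)\Delta}\equiv1$. Since $\Delta'\ne0$, we get $s=-\lambda$.

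(iv) For real $s>-\lambda$, the function $\log u$ is nonincreasing. Divide it by $\gamma(s)-\gamma(-\lambda)<0$ and let $s\downarrow-\lambda$. This shows that $\dot\varphi/\varphi$ is nondecreasing. It is analytic and equals $\log x+o(1)$ at infinity, so it is strictly increasing. Let $A\le A^*$. If $\dot\varphi$ also vanished at $A$, then differentiating~\eqref{master} in $\gamma$ would give~\eqref{atzero} for $\dot\varphi$. The ratio $\dot\varphi/\varphi$ would then have the same value at $A+$ and at $\rho A$, which is impossible. So the ratio is unbounded at $A+$, and monotonicity forces $\dot\varphi(A,\gamma)<0$.
\end{proof}

By (iii), for $A\le A^*$ the number $\lambda_A$ is the smallest positive root of $\varphi(A,\gamma(-\lambda))=0$.

We now express the resolvent through a function that is entire in $s$, following the scale-function method of Bertoin~\cite{Bertoin}; see also~\cite{NY,SW}. For $x,y\ge A$, set $E_s(y,x)=0$ if $y>x$, and
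\begin{equation}\label{volterra}
E_s(y,x)=1-\int_y^x b_s(z)E_s(\rho z,x)\,dz\qquad\text{if }y\le x.
\end{equation}
Thus $E_s=1$ for $x/\rho\le y\le x$, and finitely many integrations give any other value. Put
\[
W_s(y,x)=\frac{e^{(\mu+s)(\tau(x)-\tau(y))}}{cx-\eps}\,E_s(y,x),\qquad \Phi_s(y)=\frac{\varphi_s(y)}{\varphi_s(A)},
\]
\[
G_s(y,x)=\Phi_s(y)W_s(A,x)-W_s(y,x).
\]
The function $W_s$ is entire in $s$ and continuous on $\{y\le x\}$. As a function of $y<x$ it solves~\eqref{master}, except at $y=x/\rho$.

Let $s>0$, and let $f$ be continuous with compact support in $(A,\infty)$. Since $W_s(y,y)=1/(cy-\eps)$, the function $v(y)=\int G_s(y,x)f(x)\,dx$ satisfies
\[
(s-\G)v=f,\qquad v(A)=0,
\]
and is a multiple of $\varphi_s$ for large $y$. If $r>1$, then $v$ and $\Phi_s$ are bounded, and $X$ is killed exactly at $A$. Dynkin's formula shows that $G_s(x,\cdot)$ is the resolvent density of the killed process started at $x$, and that $\EV_xe^{-sS_A}=\Phi_s(x)$.

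If $r<1$, take a bounded continuous $g$ and put $u(x)=\EV_x\int_0^{S_A}e^{-st}g(X_t)\,dt$, with $u=0$ on $(0,A]$. Conditioning on the first jump shows that $u$ is locally absolutely continuous on $(A,\infty)$, with
\[
(1+s)u(x)-(1+cx)u'(x)-u(rx)=g(x)\quad\text{a.e.}
\]
Multiply by $v$ and integrate by parts over $(A,\infty)$, using $v(A)=0$ and $v(y)=O(y^{-2})$. The result is $\int uf=\int vg$. So in this case the resolvent density from $x$ is $G_s(\cdot,x)$.

Write $U(t,y)=\Pr_x(X_t>y,\ S_A>t)$ for $y\ge A$. We have shown that, for $s>0$,
\begin{equation}\label{laplace}
\int_0^\infty e^{-st}U(t,y)\,dt=
\begin{cases}
\displaystyle\frac1s-\Phi_s(x)\Bigl[\frac1s+\int_A^yW_s(A,z)\,dz\Bigr]+\int_A^yW_s(x,z)\,dz,&r>1,\\[4mm]
\displaystyle W_s(A,x)\int_y^\infty\Phi_s(z)\,dz-\int_y^\infty W_s(z,x)\,dz,&r<1.
\end{cases}
\end{equation}
By Lemma~\ref{lem:zeros}(iii), the right-hand side is holomorphic for $\Re s>-\lambda$; for $r>1$ the singularity at $0$ is removable because $\Phi_0=1$. Landau's theorem~\cite[Chapter~II, \S5]{Widder} says that the Laplace transform of a nonnegative function is singular at its abscissa of convergence. Hence~\eqref{laplace} holds throughout $\Re s>-\lambda$.

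\section{The limiting distribution formulae}\label{sec:main}

To invert~\eqref{laplace} we need its singularities on the line $\Re s=-\lambda$. By~\eqref{branch} and Lemma~\ref{lem:zeros}, they lie among the points $s_k=-\lambda+ik\omega$. Near $s_k$, the transform is a convergent Laurent series in $\sqrt{s-s_k}$. Put
\[
\nu=0\ \text{ if }A<A^*,\qquad \nu=\tfrac12\ \text{ if }A=A^*,\qquad \nu=\tfrac32\ \text{ if }A>A^*.
\]
The lowest nonholomorphic power that occurs in $\Phi_s(x)$ is $(s-s_k)^{\nu-1}$. Denote its coefficient by $\Gamma(1-\nu)h_k(x)$. For $A\le A^*$ we have $h_k=0$ when $k\ne0$, and
\[
h_0(x)=\frac{\psi'(\gamma)\,\varphi(x,\gamma)}{\dot\varphi(A,\gamma)}\bigg|_{\gamma=\gamma(-\lambda)}\quad(A<A^*),\qquad
h_0(x)=\sqrt{\frac{cL}{2\pi}}\,\frac{\varphi(x,\gamma_0)}{|\dot\varphi(A,\gamma_0)|}\quad(A=A^*).
\]
For $A>A^*$, all the branch points enter at the same order:
\begin{equation}\label{hk}
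h_k(x)=\frac1{\sqrt{2\pi cL}}\,\frac{\partial}{\partial\gamma}\,\frac{\varphi(x,\gamma)}{\varphi(A,\gamma)}\bigg|_{\gamma=\gamma_k},\qquad k\in\mathbb Z.
\end{equation}
In every case $h_k(A)=0$ and $\G h_k=s_kh_k$; for~\eqref{hk} this uses $\psi'(\gamma_k)=0$. Also $h_0>0$ on $(A,\infty)$ by Lemma~\ref{lem:zeros}(iv).

Put $w_k=W_{s_k}(A,\cdot)$. Since $b_{s_k}=b_{s_0}e^{-ik\omega\Delta}$, equation~\eqref{volterra} shows that $E_{s_k}(y,x)$ is bounded and Lipschitz in $y\in[A,x]$, uniformly in $k$ and in bounded $x$. As $\Delta'\ne0$, one integration by parts in~\eqref{volterra} gives
\begin{equation}\label{wk}
w_k(x)=\frac{e^{(\mu+s_k)\tau(x)}}{cx-\eps}\,\bigl[1+O(1/|k|)\bigr]\qquad\text{as }|k|\to\infty,
\end{equation}
locally uniformly in $x\ge A$. For $x\le\rho A$ the bracket equals $1$ for every $k$.

The coefficient of $(s-s_k)^{\nu-1}$ in~\eqref{laplace} is $\Gamma(1-\nu)C_k(y)$, where
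\[
C_k(y)=-h_k(x)\Bigl[\frac1{s_k}+\int_A^yw_k(z)\,dz\Bigr]\quad(r>1),\qquad
C_k(y)=w_k(x)\int_y^\infty h_k(z)\,dz\quad(r<1).
\]
Termwise inversion leads to the $T$-periodic functions
\begin{equation}\label{cycle}
\Pi(t,y)=\sum_{k\in\mathbb Z}C_k(y)e^{ik\omega t},\qquad
p(t,y)=\begin{cases}\sum_k h_k(x)\,w_k(y)\,e^{ik\omega t},&r>1,\\[1mm]\sum_k w_k(x)\,h_k(y)\,e^{ik\omega t},&r<1.\end{cases}
\end{equation}
We justify it by smoothing with band-limited kernels, as in the proof of the Wiener--Ikehara theorem~\cite{Korevaar}.

\begin{lemma}\label{lem:inversion}
Let $x>A>A_0$. Both series~\eqref{cycle} converge absolutely, uniformly in $t$ and locally uniformly in $y\ge A$. Moreover, $p\ge0$, $\Pi(t,y)=\int_y^\infty p(t,z)\,dz$, $\min_t\Pi(t,A)>0$, and
\begin{equation}\label{asymp}
\lim_{t\to+\infty}\ \sup_{y\ge A}\bigl|t^\nu e^{\lambda t}U(t,y)-\Pi(t,y)\bigr|=0.
\end{equation}
\end{lemma}

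\begin{proof}
\emph{Step 1: smoothed asymptotics.} Put $v(t)=e^{\lambda t}U(t,y)$ and $g_y(t)=t^\nu v(t)$, both zero for $t<0$. Call $\eta$ a kernel if $\hat\eta(\xi)=\int e^{-i\xi t}\eta(t)\,dt$ is smooth and compactly supported.

For $b\in\{-1,-\frac12,\frac12,\frac32\}$, the Laplace transform of $t^{-1-b}\mathbf 1_{\{t\ge1\}}/\Gamma(-b)$ is $z^b$ plus an entire function. Given a kernel $\eta$, choose a finite combination $v_0$ of the functions $e^{ik\omega t}t^{-1-b}\mathbf 1_{\{t\ge1\}}$ that matches these powers in the transform of $v$ at every $ik\omega$ with $k\omega\in\operatorname{supp}\hat\eta$. The transform $R$ of $v-v_0$ is continuous up to the imaginary axis, and $C^2$ along it, near $i\operatorname{supp}\hat\eta$. Consequently
\[
\lim_{\delta\downarrow0}\int(v-v_0)(u)\,e^{-\delta u}\,\eta(t-u)\,du=\frac1{2\pi}\int R(i\xi)\,\hat\eta(\xi)\,e^{i\xi t}\,d\xi=O(t^{-2}).
\]
First take $y=A$ and $\eta\ge0$ with $\eta(0)>0$. As $v_0=O(t^{-\nu})$, monotone convergence gives $v*\eta=O(t^{-\nu})$. Since $U(\cdot,A)$ is nonincreasing, $v\le\mathrm{const}\cdot v*\eta$ on $[1,\infty)$. Thus $g_A$ is bounded, and so is every $g_y\le g_A$.

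For any $y$ and any kernel we may now let $\delta\downarrow0$ by dominated convergence. The rapid decay of $\eta$ gives $g_y*\eta-t^\nu(v*\eta)\to0$. Hence
\begin{equation}\label{smoothed}
(g_y*\eta)(t)=\sum_kC_k(y)\,\hat\eta(k\omega)\,e^{ik\omega t}+o(1).
\end{equation}

\emph{Step 2: decay of the coefficients.} Take a kernel $\eta\ge0$ with $\hat\eta(0)=1$ and $\hat\eta$ supported in $(-\omega,\omega)$. For $y<y'$ we have $g_y-g_{y'}\ge0$. Applying~\eqref{smoothed} to $\eta$ and to $e^{ik\omega t}\eta(t)$ therefore gives
\[
|C_k(y)-C_k(y')|\le C_0(y)-C_0(y').
\]
Since the starting point is arbitrary, in both cases $|h_k(x)w_k(y)|\le h_0(x)w_0(y)$ for all $x,y>A$. As $w_k(A)=1/(cA-\eps)$, letting $y\downarrow A$ yields $|h_k|\le h_0$.

By~\eqref{reduced}, the function $H_k=e^{(\mu+s_k)\tau}h_k$ satisfies
\[
H_k(y)=\int_A^yb_{s_0}(z)\,e^{-ik\omega\Delta(z)}H_k(\rho z)\,dz.
\]
If $H_k=O(|k|^{-n})$ locally uniformly on $[A,\infty)$, then the same holds for $H_k'$, and integration by parts improves the bound to $O(|k|^{-n-1})$. We have just proved the case $n=0$. So $h_k$ decays faster than any power of $|k|$, locally uniformly. If $r<1$, then~\eqref{flux} also gives $s_k\int_A^\infty h_k=-\int_A^{\rho A}h_k$. Together with~\eqref{wk}, this proves the convergence of both series, and $p=-\partial_y\Pi$.

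\emph{Step 3: removal of the smoothing.} By~\eqref{smoothed}, $(g_y-\Pi(\cdot,y))*\eta\to0$ for every kernel. Kernels are dense in $L^1$ and $g_y-\Pi(\cdot,y)$ is bounded, so the same holds when $\eta$ is the indicator of an interval. Between jumps, $X$ decreases above $A$ if $r>1$ and increases if $r<1$. Hence $\eps[U(t+\delta,y)-U(t,y)]\le\delta\,U(t,A)$, and so
\begin{equation}\label{onesided}
\eps\,[g_y(t+\delta)-g_y(t)]\le K\delta\qquad(t\ge1,\ 0\le\delta\le1),
\end{equation}
with $K$ independent of $y$. Up to an error $K\delta$, the value $g_y(t)$ is thus bounded above by one of the averages of $g_y$ over $[t-\delta,t]$ and $[t,t+\delta]$, and below by the other. Since $\Pi(\cdot,y)$ is uniformly continuous, $g_y(t)-\Pi(t,y)\to0$ for each $y$. In particular, $\Pi$ is nonnegative and nonincreasing in $y$.

\emph{Step 4: tightness and positivity.} We claim that $\max_t\Pi(t,y)\to0$ as $y\to\infty$. If $r>1$, the descent from $y$ to $A$ takes time at least $\tau(y)$. So $U(t,y)\le U(t+\tau(y),A)$ and $\Pi(t,y)\le e^{-\lambda\tau(y)}\max\Pi(\cdot,A)$. If $r<1$, the nonnegative periodic functions $\Pi(\cdot,y)$ inherit~\eqref{onesided}, and their means $C_0(y)$ tend to zero. The claim follows in both cases. Monotonicity in $y$ and continuity of $\Pi$ now make the convergence in Step~3 uniform in $y$.

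Finally, $e^{-\lambda t}\Pi(t,A)=\lim_n(nT)^\nu e^{\lambda nT}U(t+nT,A)$ is nonincreasing in $t$. So $\Pi(\cdot,A)$ is everywhere positive provided its mean $C_0(A)$ is positive. For $r>1$ this mean is $h_0(x)/\lambda>0$. For $r<1$ it is $w_0(x)\int_A^\infty h_0$, which is positive for $x\le\rho A$. It is then positive for all $x$, because $\Pr_x(S_A>t)$ is nondecreasing in $x$ by~\eqref{explicit}.
\end{proof}

It remains to decide whether the oscillating terms are really present when $A>A^*$. For $r<1$, the starting point enters~\eqref{cycle} through $w_k(x)$, which is nonzero for large $|k|$ by~\eqref{wk}. For $r>1$ it enters through the rapidly decaying $h_k(x)$, and a different argument is needed. This is where the bound $A^*>r/(r-1)^2$ is used.

\begin{lemma}\label{lem:nonzero}
If $r>1$ and $x>A>A^*$, then $h_k(x)\ne0$ for some $k\ne0$.
\end{lemma}

\begin{proof}
We interpolate the $h_k(x)$ by an entire function that grows too slowly to vanish at all $\gamma_k$ with $k\ne0$.

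\emph{Step 1: interpolation.} Put $a=cA$ and $\xi=cx$, so that $\xi>a>r/(r-1)$ by Lemma~\ref{lem:zeros}(i). For $\alpha\in\mathbb C$, $|\beta|<r/(r-1)$ and $y>1$, define
\[
m_n=\prod_{j=1}^n\frac{j}{j-\beta(1-r^{-j})},\qquad g(y)=\sum_{n\ge0}\frac{(-\alpha)_n}{n!}\,m_n\,y^{-n},\qquad f(y)=y^\alpha g(y).
\]
Comparing coefficients gives
\begin{equation}\label{free}
(y-1)f'(y)=\beta r^{-\alpha}f(ry)+(\alpha-\beta)f(y).
\end{equation}
When $(\alpha,\beta)=(\gamma,r^\gamma/c)$ we have $\varphi(y,\gamma)=c^{-\gamma}f(cy)$. At $\gamma=\gamma_k$ this curve has $\beta=1/L$ and $d\beta/d\gamma=1$. Let $D=\partial_\alpha+\partial_\beta$, and put
\[
F(\alpha)=\xi^{-\alpha}\bigl[f(a)\,Df(\xi)-f(\xi)\,Df(a)\bigr]_{\beta=1/L}.
\]
By~\eqref{hk}, $F(\gamma_k)$ equals $h_k(x)$ times a nonzero factor. In particular $F(\gamma_0)\ne0$.

\emph{Step 2: growth to the right.} The function $M(z)=\sum m_nz^n$, $|z|<1$, satisfies
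\[
z(1-z)M'(z)=(\beta+z)M(z)-\beta M(z/r).
\]
Integrating this linear equation along rays extends $M$ successively to the domains $\{|z|<r^j\}\setminus[1,\infty)$, holomorphically in $(z,\beta)$. So $M$ is holomorphic in $\mathbb C\setminus[1,\infty)$. Termwise integration over a circle $1<|\zeta|<y$ gives
\[
g(y)=\frac1{2\pi i}\oint\Bigl(1-\frac\zeta y\Bigr)^\alpha M(1/\zeta)\,\frac{d\zeta}\zeta.
\]
The circle may be deformed to the curve at any small distance $\delta$ from $[0,1]$. On that curve $1-(1+\delta)/y\le|1-\zeta/y|\le1+\delta$, and $D$ may be applied under the integral. It follows that $F$ is entire of exponential type and that, for real $\alpha$,
\begin{equation}\label{growth}
|F(\alpha)|\le a^\alpha e^{o(\alpha)}\quad(\alpha\to+\infty),\qquad |f(a)|\le(a-1)^\alpha e^{o(|\alpha|)}\quad(\alpha\to-\infty).
\end{equation}

\emph{Step 3: growth to the left.} Let $\alpha<0$ and $\beta=1/L$. Then $g$ has positive coefficients, so it is positive and decreasing. Moreover $D(\beta r^{-\alpha})=D(\alpha-\beta)=0$, so $Df$ also solves~\eqref{free}. Hence $u=Df/f$ satisfies
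\[
(y-1)u'(y)=\frac{g(ry)}{L\,g(y)}\int_y^{ry}u'(z)\,dz.
\]
Put $v(y)=y\,g(y)\,u'(y)$. Then $v(\infty)=1$, and since $g$ decreases,
\begin{equation}\label{subsol}
\Bigl(1-\frac1y\Bigr)|v(y)|\le\int_0^1|v(r^\sigma y)|\,d\sigma.
\end{equation}
Choose $K$ so large that
\begin{equation}\label{supersol}
\int_0^1e^{-K(1-r^{-\sigma})/y}\,d\sigma\le1-\frac1y
\end{equation}
holds at $y=a$. This $K$ does not depend on $\alpha$. The left-hand side is convex in $1/y$ and equals $1$ at $1/y=0$, so~\eqref{supersol} holds for all $y\ge a$. If the supremum of $e^{-K/y}|v(y)|$ over $[a,\infty)$ exceeded $1$, there would be a largest maximizer, and~\eqref{subsol} would contradict~\eqref{supersol} there. Hence $|v|\le e^{K/a}$ on $[a,\infty)$. Therefore
\begin{equation}\label{left}
|F(\alpha)|=f(a)\,\biggl|\int_a^\xi\frac{g(\xi)}{g(y)}\,v(y)\,\frac{dy}y\biggr|\le e^{K/a}\log(\xi/a)\,f(a),\qquad\alpha<0.
\end{equation}

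\emph{Step 4: conclusion.} Since $a>r/(r-1)$, we can choose $B$ with $a/r<B<a-1$. Suppose $h_k(x)=0$ for all $k\ne0$. Then
\[
J(\alpha)=\frac{(\alpha-\gamma_0)\,B^{-\alpha}F(\alpha)}{r^{\alpha-\gamma_0}-1}
\]
is entire. It has exponential type by the maximum principle, because the denominator is bounded away from zero outside small discs around the $\gamma_k$. By~\eqref{growth} and~\eqref{left}, it decays exponentially in both directions along the real axis. Its Fourier transform is therefore analytic in a strip.

The Paley--Wiener theorem~\cite[Section~6.8]{Boas} says that an entire function of exponential type that is square integrable on $\mathbb R$ has a compactly supported Fourier transform. Hence $J\equiv0$. This contradicts $J(\gamma_0)=B^{-\gamma_0}F(\gamma_0)/L\ne0$.
\end{proof}

We can now state the two main results. In both, $A^*$ is the largest zero of $\varphi(\cdot,\gamma_0)$ and $\lambda_A$ is as in Lemma~\ref{lem:zeros}.

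\begin{theorem}\label{thm:low}
Let $r>0$, $r\ne1$, and $A_0<A\le A^*$. For every $x>A$ the limit~\eqref{yaglom} exists, uniformly in $y$. It does not depend on $x$ and has the probability density
\begin{equation}\label{qA}
q_A(y)=\lambda_AW_{-\lambda_A}(A,y)\quad(r>1),\qquad q_A(y)=\frac{h_0(y)}{\int_A^\infty h_0(z)\,dz}\quad(r<1).
\end{equation}
Moreover, $\Pr_x(S_A>t)\sim C_0(A)\,t^{-\nu}e^{-\lambda_At}$, with $\nu=0$ for $A<A^*$ and $\nu=1/2$ for $A=A^*$.
\end{theorem}

\begin{theorem}\label{thm:high}
Let $r>0$, $r\ne1$, and $A>A^*$. For every $x>A$, as $t\to+\infty$,
\[
\Pr_x(S_A>t)\sim\Pi(t,A)\,t^{-3/2}e^{-\Lambda t}
\]
and
\[
\sup_{y\ge A}\biggl|\Pr_x(X_t\le y\mid S_A>t)-\int_A^y\frac{p(t,z)}{\Pi(t,A)}\,dz\biggr|\longrightarrow0,
\]
where $p$ and $\Pi$ are given by~\eqref{hk} and~\eqref{cycle}. The probability densities $p(t,\cdot)/\Pi(t,A)$ are $T$-periodic in $t$, with $T=\log r/(r-1)$, and are not constant in $t$. Consequently, there is no starting point from which the conditional law converges.
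\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:low} and~\ref{thm:high}]
For $A\le A^*$ only the term $k=0$ is present in~\eqref{cycle}. So Lemma~\ref{lem:inversion} gives Theorem~\ref{thm:low}, as well as the two asymptotic formulae of Theorem~\ref{thm:high}.

Let $A>A^*$ and suppose that $p(t,y)=\Pi(t,A)q(y)$ for some density $q$. Then every Fourier coefficient of $p$, as a function of $y$, is a multiple of the zeroth one. If $r>1$, Lemma~\ref{lem:nonzero} shows that $w_k$ is a multiple of $w_0$ for some $k\ne0$. This is false, because $w_k=e^{ik\omega\tau}w_0$ on $[A,\rho A]$. If $r<1$, then~\eqref{wk} shows that $h_k$ is a multiple of $h_0$ for some $k\ne0$. This is also false: by~\eqref{series} and~\eqref{hk}, $h_k(y)/h_0(y)$ is asymptotic to a nonzero multiple of $y^{-2\pi ik/L}$ as $y\to\infty$.
\end{proof}

As an illustration, take a doubling of the intensity, $r=2$. Then $T=\log2$ and $\Lambda\approx0.086$, and numerical summation of~\eqref{series} gives $A^*\approx2.50$.

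The oscillation sets in gradually. Fix $k\ne0$ and $x>A^*$, and let $A\downarrow A^*$. By~\eqref{hk} and Lemma~\ref{lem:zeros}, $h_k(x)$ stays bounded while $h_0(x)$ has exact order $(A-A^*)^{-2}$. Hence $h_k(x)/h_0(x)=O((A-A^*)^2)$. At the other extreme, \eqref{series} gives $|h_k(x)/h_0(x)|\to1$ as $A\to\infty$ with $x/A>1$ fixed.

A heuristic explanation is as follows. For $A\le A^*$, a surviving path keeps returning to the vicinity of $A$, and the integral in~\eqref{explicit} keeps randomizing $\log X_t$ modulo $L$. For $A>A^*$, it survives by making one long excursion to high levels. There the integral hardly grows, so part of the initial phase is retained.

The threshold is the Poisson counterpart of the one in~\cite{PMS}. Put $\gamma=\gamma_0$ and $x=2/(c^2z)$ in~\eqref{series}, and let $r\to1$. Then $\gamma_0\to\eps/2$. The $j$th factor of the denominator is $j-(1-e^{-jL})/L$, which is asymptotic to $j^2L/2$ and is at least $j^2L/(2+jL)$. By dominated convergence, locally uniformly in $z$, the sum tends to
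\[
{}_1F_1(-\tfrac12;1;z)\quad(r\downarrow1),\qquad {}_1F_1(\tfrac32;1;-z)=e^{-z}\,{}_1F_1(-\tfrac12;1;z)\quad(r\uparrow1).
\]
The function ${}_1F_1(-\frac12;1;z)=z^{-1/2}e^{z/2}M_{1,0}(z)$ is strictly decreasing for $z>0$ and changes sign at $2/A^*_{\mathrm B}$. Hence
\[
\lim_{r\to1}(r-1)^2A^*=A^*_{\mathrm B}\approx1.265857.
\]
Likewise $\Lambda/(r-1)^2\to1/8$. On the diffusion time scale the period is $(r-1)^2T$, which tends to zero, in agreement with the absence of a cycle in~\cite{PMS}.

We close by noting that the failure of~\eqref{yaglom} is not due to a lack of conditionally invariant laws. By~\eqref{explicit}, the function $y\mapsto\Pr_y(X_u>z,\ S_A>u)$ is monotone. The Markov property and~\eqref{asymp} therefore give
\[
\int_A^\infty p(t,y)\,\Pr_y(X_u>z,\ S_A>u)\,dy=e^{-\lambda u}\,\Pi(t+u,z),\qquad u\ge0,\ z\ge A.
\]
Average this over $t\in[0,T]$. It follows that, for every $A>A_0$, formula~\eqref{qA} defines a probability density that the conditioned evolution leaves unchanged, with killing rate $\lambda_A$. For $A\le A^*$ this density attracts every starting point. For $A>A^*$ it is a weighted time average of each of the cycles, and it attracts no starting point.

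\end{document}
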